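\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mini}{\mathop{\rm minimize}}
\newcommand{\subj}{\text{subject to}}

\begin{document}

\title{Quadratic convergence of stabilized sequential quadratic semidefinite programming to nonisolated solutions under an error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
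\maketitle

\begin{abstract}
We study the stabilized sequential quadratic semidefinite programming (SQSDP) method for nonconvex semidefinite programs in which neither the minimizers nor the Lagrange multipliers are isolated. After a multiple of the KKT residual is added to the Hessian, the method converges Q-quadratically near every KKT point that satisfies the KKT error bound and the second-order \emph{necessary} condition. No constraint qualification, strict complementarity or smoothness of the solution set is assumed. The two conditions are also necessary for quadratic convergence with steps of the order of the residual. At a local minimizer satisfying Robinson's constraint qualification, the error bound at all multipliers suffices by itself. The same rate is attained by a variant that solves only strongly convex subproblems. The proof rests on a uniform lower estimate for perturbed problems, which also shows that the multipliers vary in a Lipschitz manner along the solution set.
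\end{abstract}

\section{Introduction}\label{sec:intro}
This paper is concerned with the nonlinear semidefinite programming (NSDP) problem
\begin{equation}\label{NSDP}
\mini_{x\in\R^n}\ f(x)\qquad \subj\quad g(x)=0,\ \ X(x)\succeq O,
\end{equation}
where $f\colon\R^n\to\R$, $g\colon\R^n\to\R^m$ and $X\colon\R^n\to\S^d$ have locally Lipschitz continuous second derivatives. Here $\S^d$ is the space of real symmetric $d\times d$ matrices. We allow it to carry a fixed block-diagonal structure, so that nonlinear programming (NLP) is the case of $1\times1$ blocks.

The classical local theory of sequential quadratic programming (SQP), and of its semidefinite version SQSDP, needs a unique Lagrange multiplier \cite{FNA,MMS}. Wright \cite{Wr} introduced stabilized SQP to remove this restriction for NLP. After the work of Hager \cite{Ha} and Fischer \cite{Fi}, Fern\'andez and Solodov \cite{FS} proved its fast convergence under the second-order sufficient condition (SOSC) alone. For equality constraints a noncritical multiplier is enough \cite{IS}, and Hang and Sarabi \cite{HS} recently treated piecewise linear-quadratic composite problems. Stabilized SQSDP methods and their global convergence are due to Yamakawa and Okuno \cite{YO} and Okabe, Yamakawa and Fukuda \cite{OYF}. Our starting point is the local analysis of Yamakawa \cite{Ya}. Under the strict Robinson constraint qualification (SRCQ) and the SOSC, it proves an error bound for the Karush--Kuhn--Tucker (KKT) system and then quadratic convergence, and it leaves degenerate problems open.

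In all of these local results for nonconvex problems, the hypotheses force the primal solution to be isolated. Semidefinite models often violate this, because they contain certificates that are not unique. For example, if $(K,P,\alpha)$ minimizes $\alpha$ subject to $A(K)^\top P+PA(K)\preceq2\alpha P$ and $P\succeq I$, then so does $(K,tP,\alpha)$ for every $t\ge1$. An error bound is known to replace isolatedness for monotone problems \cite{Fi} and for unconstrained minimization \cite{LFQY,YZS,RB}. The LP-Newton method \cite{FFH} handles nonisolated solutions of nonsmooth equations, but it needs approximation hypotheses in addition to the error bound. Recent work on error bounds for NSDP \cite{ZD} concerns growth and stability around an isolated minimizer. We are not aware of a fast convergence theorem for stabilized SQP that covers nonisolated minimizers of nonconvex problems with inequality constraints.

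The purpose of this paper is to show that the error bound, with the distance measured to the solution \emph{set}, is essentially all that the method needs. We prove the following.
\begin{itemize}
\item With a Hessian shift proportional to the KKT residual, the method of \cite{Ya} converges Q-quadratically with steps of the order of the residual if and only if the error bound and the second-order necessary condition (SONC) hold (Theorem~\ref{th:main}).
\item At a local minimizer satisfying Robinson's constraint qualification (RCQ), the error bound at all multipliers is enough, with no second-order hypothesis (Corollary~\ref{cor:RCQ}).
\item The quadratic rate can be attained by solving only strongly convex subproblems, logarithmically many per iteration (Theorem~\ref{th:convex}).
\end{itemize}
The main difficulty is that the SONC, unlike the SOSC, is not stable under perturbation, while the iterates converge to an unknown solution near the reference point. Theorem~\ref{th:uniform} resolves this: under the error bound, the SONC at one point yields a lower estimate at all nearby solutions, with common constants.

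Section~\ref{sec:pre} collects optimality conditions and introduces a perturbed problem. Section~\ref{sec:method} describes the algorithms, and Section~\ref{sec:local} proves their local convergence. Section~\ref{sec:end} discusses the scope of the results.

All spaces carry Euclidean inner products and norms, with the trace inner product on matrices. We write $B(a,r)$ for the closed ball, $\P_{\K}$ for the projection onto a closed convex set $\K$, and $\mathcal T_{\K}$ for its tangent cone. The symbols $A^*$, $A^\dagger$ and $\|A\|_2$ denote the adjoint, the Moore--Penrose inverse and the operator norm. The letter $C$ stands for a positive constant that may change from line to line and depends only on the problem and the reference KKT point. Empty blocks of partitioned matrices are omitted.

\section{Preliminaries}\label{sec:pre}

\subsection{Optimality conditions for NSDP}
Put $G:=(g,X)$, $\K:=\{0\}\times\S^d_+$ and $\K^*:=\R^m\times\S^d_+$. For $v=(x,\lambda)$ with $\lambda=(y,Z)\in\R^m\times\S^d$, define
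\[
L(v):=f(x)-\langle\lambda,G(x)\rangle,\qquad
\sigma(v):=\|\nabla_xL(v)\|+\|G(x)-\P_\K(G(x)-\lambda)\|.
\]
The residual $\sigma$ is locally Lipschitz and agrees with that of \cite{Ya} up to a factor of at most $\sqrt2$. Its zeros are the KKT points, and $\M(x):=\{\lambda;\ \sigma(x,\lambda)=0\}$ is the multiplier set. We fix a KKT point $v^*=(x^*,\lambda^*)$, $\lambda^*=(y^*,Z^*)$, and set
\[
f^*:=f(x^*),\qquad \Omega:=\{v;\ \sigma(v)=0,\ f(x)=f^*\}.
\]

\begin{definition}
The \emph{error bound} holds at $v^*$ if there is $\kappa>0$ such that, for all $v$ near $v^*$,
\begin{equation}\label{EB}
\dist(v,\Omega)\le\kappa\sigma(v).
\end{equation}
\end{definition}

Near $v^*$, the requirement $f(x)=f^*$ in $\Omega$ is automatic if $x^*$ is an isolated stationary point, if the problem is convex, or if the data are analytic. The last case follows from the curve selection lemma. Indeed, along a smooth arc of KKT points we have $\frac{d}{dt}f(x(t))=\langle\lambda(t),\frac{d}{dt}G(x(t))\rangle=0$, because $s\mapsto\langle\lambda(t),G(x(s))\rangle$ is minimal at $s=t$. In these cases \eqref{EB} is the usual error bound for the set of all KKT points.

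\begin{definition}
Let $\mathcal C:=\{h;\ \langle\nabla f(x^*),h\rangle=0,\ G'(x^*)h\in\mathcal T_\K(G(x^*))\}$ and
\[
q(h):=\langle\nabla^2_{xx}L(v^*)h,h\rangle+2\langle Z^*,(X'(x^*)h)X(x^*)^\dagger(X'(x^*)h)\rangle .
\]
The \emph{SONC} holds at $v^*$ if $q\ge0$ on $\mathcal C$. The \emph{SOSC} holds if $q>0$ on $\mathcal C\setminus\{0\}$.
\end{definition}

\subsection{Perturbed problem related to NSDP}
We shall minimize $f(x)$ subject to the perturbed constraint $G(x)+u\in\K$. Let
\[
\F:=\{(x,u);\ G(x)+u\in\K\}.
\]
For $\bar v=(\bar x,\bar\lambda)\in\Omega$ and $(x,u)\in\F$, define
\begin{equation}\label{phi}
\varphi_{\bar v}(x,u):=f(x)-f^*+\langle\bar\lambda,u\rangle
=L(x,\bar\lambda)-f^*+\langle\bar\lambda,G(x)+u\rangle .
\end{equation}
The last inner product is nonnegative, and $L(x,\bar\lambda)-f^*=O(\|x-\bar x\|^2)$. For $\rho,r>0$, we call
\[
D_{\bar v}(\rho,r):=\max\Big\{-\varphi_{\bar v}(x,u)-\frac{\|u\|^2}{2\rho};\ (x,u)\in\F,\ \|x-\bar x\|\le r\Big\}
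\]
the \emph{deficit}. It is the amount by which the augmented Lagrangian with multiplier $\bar\lambda$ and penalty $1/\rho$ falls below $f^*$ on $B(\bar x,r)$. It is nonnegative and nondecreasing in both arguments.

The next lemma is a version of the well-known relation between $q$ and the augmented Lagrangian; see \cite{BS,SS}.

\begin{lemma}\label{lem:schur}
{\rm(a)} For every $h\in\mathcal C$ and small $t>0$, there is $u_t=O(t^2)$ such that $(x^*+th,u_t)\in\F$ and $\varphi_{v^*}(x^*+th,u_t)=\frac12t^2q(h)+o(t^2)$.

{\rm(b)} If the SONC holds at $v^*$, then for every $\varepsilon>0$ there are $\rho,r>0$ such that $D_{v^*}(\rho,t)\le\varepsilon t^2$ for all $t\in(0,r]$.
\end{lemma}

\begin{proof}
Choose an orthonormal basis in which $X(x^*)=\diag(X_1,O)$ with $X_1\succ O$. Then $Z^*=\diag(O,Z_2)$. With $Y:=X'(x^*)h$, the second term of $q(h)$ equals $2\langle Z_2,Y_{21}X_1^{-1}Y_{12}\rangle$. Moreover, $h\in\mathcal C$ if and only if $g'(x^*)h=0$, $Y_{22}\succeq O$ and $\langle Z_2,Y_{22}\rangle=0$.

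(a) The matrix $W_t:=X(x^*)+tY+t^2\diag(O,Y_{21}(X_1+tY_{11})^{-1}Y_{12})$ has Schur complement $tY_{22}$, so $W_t\succeq O$. Take $u_t:=(0,W_t)-G(x^*+th)$ and use \eqref{phi}.

(b) Otherwise there are $(x_j,u_j)\in\F$ with $t_j:=\|x_j-x^*\|\to0$ and $\varphi_{v^*}(x_j,u_j)+j\|u_j\|^2<-\varepsilon t_j^2$. Write $G(x_j)+u_j=(0,W_j)$. By \eqref{phi}, we have $t_j>0$, $u_j=o(t_j)$ and $\langle Z^*,W_j\rangle=O(t_j^2)$. Along a subsequence, $(x_j-x^*)/t_j\to h$ and $(W_j-X(x^*))/t_j\to Y$, and it follows that $h\in\mathcal C$. Since $(W_j)_{22}\succeq(W_j)_{21}(W_j)_{11}^{-1}(W_j)_{12}$, we obtain $\liminf\varphi_{v^*}(x_j,u_j)/t_j^2\ge q(h)/2\ge0$, a contradiction.
\end{proof}

\section{Stabilized SQSDP method}\label{sec:method}
Let $v=(x,\lambda)$ and $\sigma=\sigma(v)>0$. With the exact Hessian, the stabilized subproblem of \cite{Ya} is to minimize $F_v$ over $\mathcal S(v)$, where
\begin{align*}
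F_v(\xi,\mu)&:=\langle\nabla f(x),\xi\rangle+\tfrac12\langle\nabla^2_{xx}L(v)\xi,\xi\rangle+\tfrac\sigma2\|\mu\|^2,\\
\mathcal S(v)&:=\{(\xi,\mu);\ G(x)+G'(x)\xi+\sigma(\mu-\lambda)\in\K\}.
\end{align*}
The next iterate is $(x+\xi,\mu)$. The constraint has a surjective derivative, and its multiplier at a KKT point of the subproblem is $\mu$ itself. This remains true if a smooth function of $\xi$ is added to $F_v$.

This iteration must be modified when solutions are not isolated. The obstruction already occurs for Newton's method, as observed in \cite{RB}.

\begin{example}
Let $f(x)=e^{x_1}x_2^2$, $m=0$ and $X\equiv1$. The error bound and the SONC hold at $v^*=0$. If $x_2\ne0$ and $\lambda=0$, the only KKT point of the subproblem is $\xi=(-1,0)$, $\mu=0$. Hence the iterates diverge from starting points arbitrarily close to $v^*$.
\end{example}

We consider two remedies. The first adds a proximal term, as in the proximal method of multipliers \cite{Ro} and regularized Newton methods \cite{Fi,LFQY}.

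\begin{algo}[Stabilized SQSDP with a shifted Hessian]\label{alg1}\leavevmode
\begin{description}
\item[Step 0.] Choose $v_0$ and $\theta>0$, and set $k:=0$.
\item[Step 1.] Put $\sigma_k:=\sigma(v_k)$. Stop if $\sigma_k=0$.
\item[Step 2.] Find a global optimum $(\xi,\mu)$ of
\[
\mini\ F_{v_k}(\xi,\mu)+\tfrac12\theta^2\sigma_k\|\xi\|^2\qquad\subj\quad(\xi,\mu)\in\mathcal S(v_k),\ \ \|\xi\|\le\theta\sigma_k.
\]
\item[Step 3.] Set $v_{k+1}:=(x_k+\xi,\mu)$, increase $k$ by one, and return to Step 1.
\end{description}
\end{algo}

An optimum exists in Step~2, because $\xi$ is bounded and the objective is coercive in $\mu$. The ball constraint will turn out to be inactive. Algorithm~\ref{alg1} is then the method of \cite{Ya} with the Hessian approximation $H(v)=\nabla^2_{xx}L(v)+\theta^2\sigma(v)I$. As in the analysis of \cite{Ya}, the ball only selects a local optimum of a possibly nonconvex subproblem.

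The second remedy leaves the subproblem unchanged and applies a truncated proximal iteration to it.

\begin{algo}[Stabilized SQSDP with convex subproblems]\label{alg2}
Choose $\beta\ge1$ instead of $\theta$, and replace Step~2 by the following.
\begin{description}
\item[Step 2$'$.] Put $\nu:=1+\|\nabla^2_{xx}L(v_k)\|_2$ and $\xi_0:=0$. For $i=1,2,\dots$, let $(\xi_i,\mu_i)$ be the unique solution of the strongly convex problem
\[
\mini\ F_{v_k}(\xi,\mu)+\tfrac\nu2\|\xi-\xi_{i-1}\|^2\qquad\subj\quad(\xi,\mu)\in\mathcal S(v_k).
\]
Return $(\xi,\mu):=(\xi_i,\mu_i)$ as soon as $\|\xi_i-\xi_{i-1}\|\le\beta\sigma_k^2$.
\end{description}
\end{algo}

If either algorithm stops, we regard its sequence as constant from then on.

\begin{remark}
By Fischer's framework \cite{Fi}, the essential task is to show that the steps have length $O(\sigma_k)$. In \cite{FS,Ya} this is derived from the positive curvature that the SOSC provides. Here there may be no positive curvature, and the proximal term can absorb negative curvature only of order $\sigma_k$. We therefore need a lower estimate of that accuracy at every solution near $v^*$.
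\end{remark}

\section{Local convergence of Algorithms \ref{alg1} and \ref{alg2}}\label{sec:local}
Our assumptions are the following.
\begin{description}
\item[(A1)] The error bound holds at $v^*$.
\item[(A2)] The SONC holds at $v^*$.
\end{description}
They are implied by the SRCQ together with the SOSC \cite[Theorem~1]{Ya}, and for NLP by the SOSC alone \cite{FS}. The next example shows how much more they allow.

\begin{example}
Minimize $\langle U,V\rangle$ subject to the two blocks $U\succeq O$ and $V\succeq O$. The KKT points are the complementary pairs $(U,V)$ with multipliers $(V,U)$. For any $v=(U,V,Z_1,Z_2)$, the matrix $E:=U-\P_{\S_+}(U-V)$ satisfies $\|E\|\le\sigma(v)$, and $(U-E,V-E)$ is a complementary pair. Thus (A1) holds at $v^*=0$, and so does (A2). The solution set is neither convex nor a smooth manifold, strict complementarity fails, and $q$ is indefinite on the span of $\mathcal C$. Adding a variable $w$ and imposing $w=0$ twice also destroys the RCQ, without affecting (A1) or (A2).
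\end{example}

We first fix some constants. Let $\kappa\ge1$, $\bar r\in(0,1]$ and $\bar s>0$ be such that \eqref{EB} holds on
\[
\mathcal U:=B(x^*,2\bar r)\times B(\lambda^*,2\bar s),
\]
and let $\Omega_0:=\Omega\cap(B(x^*,\bar r)\times B(\lambda^*,\bar s))$. Choose $M\ge1$ with $\|\nabla^2_{xx}L\|_2\le2M$ on a product of balls that contains $\mathcal U$ and all projections of its points onto $\Omega$. Put
\[
c_0:=\kappa+M\kappa^2,\qquad c_1:=18M,\qquad b:=\frac1{16c_0},\qquad\gamma:=\frac b{4M},\qquad\bar\rho:=\frac1{4c_0}.
\]
For $\bar v\in\Omega_0$ and $(x,u)\in\F$ with $\|x-\bar x\|\le\bar r$, identity \eqref{phi} gives
\begin{equation}\label{crude}
\varphi_{\bar v}(x,u)\ge\langle\bar\lambda,G(x)+u\rangle-M\|x-\bar x\|^2\ge-M\|x-\bar x\|^2 .
\end{equation}
Lemmas~\ref{lem:value}--\ref{lem:gap} use only the error bound on $\mathcal U$. The first of them is a primal-dual form of a familiar estimate of Luo and Tseng \cite{LT}.

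\begin{lemma}\label{lem:value}
Let $v=(x,\lambda)$ and $u$ satisfy $\K\ni G(x)+u\perp\lambda\in\K^*$, and put $\delta:=\|\nabla_xL(v)\|+\|u\|$. Then $\sigma(v)\le\delta$. If $v\in\mathcal U$, then for every $\bar v\in\Omega$,
\begin{equation}\label{value}
|\varphi_{\bar v}(x,u)+\langle\lambda-\bar\lambda,u\rangle|=|L(v)-f^*|\le c_0\delta^2 .
\end{equation}
\end{lemma}

\begin{proof}
The map $w\mapsto w-\P_\K(w-\lambda)$ is nonexpansive and vanishes at $G(x)+u$. Hence $\sigma(v)\le\delta$, regardless of the error bound. The equality in \eqref{value} follows from $L(v)=f(x)+\langle\lambda,u\rangle$. Let $v'=(x',\lambda')$ be a projection of $v$ onto $\Omega$, so that $\|v-v'\|\le\kappa\delta$. Then
\begin{align*}
L(v)&=L(x,\lambda')+\langle\lambda',G(x)+u\rangle-\langle\lambda'-\lambda,u\rangle\ge f^*-M\kappa^2\delta^2-\kappa\delta^2,\\
f^*&\ge L(x',\lambda)\ge L(v)-\kappa\delta^2-M\kappa^2\delta^2 .\qedhere
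\end{align*}
\end{proof}

The next lemma shows that a small deficit improves itself as the penalty grows. The factor $\eta^\gamma$ in its conclusion is what makes the later arguments work.

\begin{lemma}\label{lem:decay}
Let $\bar v\in\Omega_0$, $r\in(0,\bar r]$ and $\rho\in(0,\bar\rho]$, and suppose that
\[
D:=D_{\bar v}(\rho,r)\le\min\{br^2/8,\ \bar s^2\rho/24\}.
\]
Then, for $0<t\le r/2$ and $0<\tau\le\eta\le1/2$,
\begin{equation}\label{decay}
D_{\bar v}(\tau\rho,t)\le c_1\tau\big(t^2/\eta+\eta^\gamma r^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $\ell(x):=\dist(x,B(\bar x,t))$ and $a:=4c_0\le1/\rho$. For $p>0$, define
\[
E(p):=\max\big\{-\varphi_{\bar v}(x,u)-\tfrac p2\|u\|^2-b\ell(x)^2;\ (x,u)\in\F,\ \|x-\bar x\|\le r\big\}.
\]
By \eqref{crude}, the maximum is attained. The function $E$ is nonnegative, nonincreasing and convex. Hence it is locally Lipschitz, and wherever it is differentiable, $E'(p)=-\|u\|^2/2$ for any maximizer $(x,u)$.

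Let $p\ge1/\rho$, so that $E(p)\le D$. On $\|x-\bar x\|=r$ the objective is at most $br^2/8-br^2/4<0$, so every maximizer has $\|x-\bar x\|<r$. The constraint $G(x)+u\in\K$ has a surjective derivative. The first-order conditions therefore show that $\lambda:=\bar\lambda+pu$ satisfies
\[
\K\ni G(x)+u\perp\lambda\in\K^*,\qquad\|\nabla_xL(x,\lambda)\|=2b\ell(x).
\]
Suppose for the moment that $p\|u\|\le\bar s$. Then $(x,\lambda)\in\mathcal U$, and \eqref{value} gives
\[
\varphi_{\bar v}(x,u)+p\|u\|^2\ge-8c_0b^2\ell(x)^2-2c_0\|u\|^2=-\tfrac b2\ell(x)^2-\tfrac a2\|u\|^2 .
\]
At a point of differentiability of $E$, this means
\begin{equation}\label{ODE}
E(p)+\tfrac b2\ell(x)^2\le-(p+a)E'(p).
\end{equation}
In particular, $(p+a)E(p)$ is nonincreasing on any interval where the supposition holds.

We verify the supposition for $p\in[2^j/\rho,2^{j+1}/\rho]$ by induction on $j\ge1$. Using $(x,u)$ as a competitor for $E(p/2)$ gives $(p\|u\|)^2\le4pE(p/2)$. For $j=1$ this is at most $16D/\rho$. For $j\ge2$, the monotonicity on $[2/\rho,2^j/\rho]$ gives $\frac p2E(p/2)\le(2/\rho+a)D\le3D/\rho$. In both cases $(p\|u\|)^2\le24D/\rho\le\bar s^2$. Thus \eqref{ODE} holds for almost all $p\ge2/\rho$.

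By \eqref{crude}, we also have $E(p)\le2M(\ell(x)^2+t^2)$, that is, $\frac b2\ell(x)^2\ge\gamma(E(p)-2Mt^2)$. Together with \eqref{ODE}, this shows that $(p+a)^{1+\gamma}(E(p)-2Mt^2)$ is nonincreasing on $[2/\rho,\infty)$ as well. The two monotonicity properties yield
\[
E\Big(\frac1{\eta\rho}\Big)\le2Mt^2+(3\eta)^{1+\gamma}D,\qquad
E\Big(\frac1{\tau\rho}\Big)\le\frac{2\tau}\eta E\Big(\frac1{\eta\rho}\Big).
\]
Since $D_{\bar v}(\tau\rho,t)\le E(1/(\tau\rho))$, $D\le r^2$ and $\gamma\le1$, we obtain \eqref{decay}.
\end{proof}

We say that a radius $r\in(0,\bar r]$ is \emph{$\rho$-admissible} for $\bar v$ if $D_{\bar v}(\rho,r)\le br^2/8$. This property persists when $\rho$ decreases. If in addition $\bar v\in\Omega_0$, $\rho\le\bar\rho$ and $r^2\le\bar s^2\rho$, then Lemma~\ref{lem:decay} applies, and $\eta=1/2$ gives
\begin{equation}\label{linear}
D_{\bar v}(\tau\rho,r/2)\le2c_1\tau r^2\qquad(0<\tau\le1/2).
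\end{equation}
With $\tau_0:=b/(64c_1)$, we obtain under the same conditions that
\begin{equation}\label{halve}
r\text{ is $\rho$-admissible}\quad\Longrightarrow\quad r/2\text{ is $\tau_0\rho$-admissible}.
\end{equation}
Each use of \eqref{halve} loses a fixed factor in $\rho$, so it cannot reach all radii. The next lemma crosses an arbitrarily long range of radii at a bounded cost, provided that the range contains no eigenvalue of $X(\bar x)$.

\begin{lemma}\label{lem:gap}
For every $\rho\in(0,\bar\rho]$, the following holds for all sufficiently small $\varepsilon>0$. Let $\bar v\in\Omega_0$, let $r$ be $\rho$-admissible for $\bar v$ with $r^2\le\bar s^2\rho$, and let $0<t\le\varepsilon r$. If $X(\bar x)$ has no eigenvalue in $(\varepsilon t,r)$, then $t$ is $\varepsilon^2$-admissible for $\bar v$.
\end{lemma}

\begin{proof}
The constants $C$ below do not depend on $\bar v$, $r$, $t$, $\rho$ or $\varepsilon$. Suppose that $t$ is not $\varepsilon^2$-admissible. Then there is $(\bar x+h,u)\in\F$ with $\|h\|\le t$ and
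\begin{equation}\label{bad}
\varphi_{\bar v}(\bar x+h,u)+\frac{\|u\|^2}{2\varepsilon^2}<-\frac b8t^2 .
\end{equation}
We shall enlarge this point by the factor $T:=\varepsilon r/t\ge1$ and contradict \eqref{decay}.

Write $\bar\lambda=(\bar y,\bar Z)$, $G(\bar x+h)+u=(0,W)$ and $Y:=W-X(\bar x)$. From \eqref{crude} and \eqref{bad}, we get $\|u\|\le C\varepsilon t$ and $\langle\bar Z,W\rangle\le Mt^2$. Since $t\le\varepsilon$, it follows that
\begin{equation}\label{Y}
\|(0,Y)-G'(\bar x)h\|\le C\varepsilon t,\qquad\|TY\|\le C\varepsilon r .
\end{equation}
Choose an orthonormal basis in which $X(\bar x)=\diag(X_1,X_2)$ with $X_1\succeq rI$ and $O\preceq X_2\preceq\varepsilon tI$. By complementarity, $\bar Z=\diag(O,Z_2)$. For small $\varepsilon$, both $W_{11}=X_1+Y_{11}$ and $V:=X_1+TY_{11}$ dominate $\frac r2I$, and they differ by at most $C\varepsilon r$. Hence $V^{-1}\preceq(1+C\varepsilon)W_{11}^{-1}$. Define
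\[
S:=W_{22}-Y_{21}W_{11}^{-1}Y_{12}\succeq O,\qquad
W':=\begin{bmatrix}V&TY_{12}\\TY_{21}&T^2Y_{21}V^{-1}Y_{12}+TS\end{bmatrix}\succeq O .
\]
Because $T\le T^2$ and $Z_2\succeq O$, we have
\begin{equation}\label{ZW}
\langle\bar Z,W'\rangle\le(1+C\varepsilon)T^2\langle\bar Z,W\rangle\le T^2\langle\bar Z,W\rangle+C\varepsilon^3r^2 .
\end{equation}
The only nonzero block of $W'-X(\bar x)-TY$ is
\[
T^2Y_{21}V^{-1}Y_{12}-TY_{21}W_{11}^{-1}Y_{12}+(T-1)X_2,
\]
whose norm is at most $C\varepsilon^2r$. Put $x':=\bar x+Th$ and $u':=(0,W')-G(x')$. Then $(x',u')\in\F$ and $\|x'-\bar x\|\le\varepsilon r$, and \eqref{Y} gives $\|u'\|\le C\varepsilon^2r$. Taylor expansion at $\bar x$ yields
\[
L(x',\bar\lambda)-f^*\le T^2\big(L(\bar x+h,\bar\lambda)-f^*\big)+C\varepsilon^3r^2 .
\]
Adding \eqref{ZW} and using \eqref{phi} and \eqref{bad}, we find $\varphi_{\bar v}(x',u')\le-(b/8-C\varepsilon)\varepsilon^2r^2$.

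Now apply \eqref{decay} with radius $\varepsilon r$, $\eta=\varepsilon$ and $\tau=\varepsilon^{2-\gamma/2}$, and test it with $(x',u')$. After division by $\varepsilon^2r^2$, this gives
\[
\frac b8\le C\varepsilon+\frac{C\varepsilon^{\gamma/2}}\rho+c_1\big(\varepsilon^{1-\gamma/2}+\varepsilon^{\gamma/2}\big),
\]
which is false when $\varepsilon$ is small in terms of $\rho$.
\end{proof}

The matrix $X(\bar x)$ has only $d$ eigenvalues. Hence a bounded number of applications of \eqref{halve} and Lemma~\ref{lem:gap} reaches every dyadic radius, wherever these eigenvalues lie.

\begin{theorem}\label{th:uniform}
If {\rm(A1)} and {\rm(A2)} hold, then there exist $r,c>0$ such that
\begin{equation}\label{uniform}
f(x)+\langle\bar\lambda,u\rangle\ge f^*-c\|u\|\big(\|x-\bar x\|+\|u\|\big)
\end{equation}
for all $\bar v\in\Omega\cap B(v^*,r)$ and all $(x,u)\in\F$ with $\|x-\bar x\|\le r$.
\end{theorem}

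\begin{proof}
For each $\rho\in(0,\bar\rho]$, choose $\varepsilon=2^{-j}$ as in Lemma~\ref{lem:gap}, with $j\ge1$ and $\varepsilon^2\le\rho$. Put $\Phi(\rho):=\tau_0^{2j}\varepsilon^2\le\rho$. We claim the following for $\bar v\in\Omega_0$.
\begin{quote}
$(*)$\ Let $R$ be $\rho$-admissible with $R^2\le\bar s^2\Phi(\rho)$, and let $t=2^{-i}R$ with $i\ge1$. If $X(\bar x)$ has no eigenvalue in $(2t,R)$, then $t$ is $\Phi(\rho)$-admissible.
\end{quote}
If $i\le2j$, apply \eqref{halve} $i$ times. Otherwise $t':=2t/\varepsilon\le\varepsilon R$ is $\varepsilon^2$-admissible by Lemma~\ref{lem:gap}, and $j+1\le2j$ applications of \eqref{halve} lead from $t'$ to $t$. All parameters used are at least $\Phi(\rho)$, so the side conditions hold. This proves $(*)$.

By Lemma~\ref{lem:schur}(b), there is $\rho_0\in(0,\bar\rho]$ such that $D_{v^*}(2\rho_0,2R)\le bR^2/16$ for all small $R$. Let $\rho_*$ be the result of applying $\Phi$ to $\rho_0$ successively $d+1$ times. Now fix such a small $R=r_0\le\bar r$ with $r_0^2\le\bar s^2\rho_*$. Since
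\[
\langle\bar\lambda-\lambda^*,u\rangle+\frac{\|u\|^2}{4\rho_0}\ge-\rho_0\|\bar\lambda-\lambda^*\|^2,
\]
every $\bar v\in\Omega_0$ sufficiently close to $v^*$ satisfies
\[
D_{\bar v}(\rho_0,r_0)\le D_{v^*}(2\rho_0,2r_0)+\rho_0\|\bar\lambda-\lambda^*\|^2\le br_0^2/8 .
\]
Thus $r_0$ is $\rho_0$-admissible for all such $\bar v$.

Fix one of them and put $r_i:=2^{-i}r_0$. Mark an index $i\ge1$ if $(r_i,r_{i-1}]$ contains an eigenvalue of $X(\bar x)$. At most $d$ indices are marked. We can pass from $0$ to any given index in at most $d+1$ jumps, stopping at each marked index on the way. For a jump from $i$ to $i'$, the interval $(2r_{i'},r_i)$ contains no eigenvalue, so $(*)$ applies. Consequently, every $r_i$ is $\rho_*$-admissible.

Let $(x,u)\in\F$ and $t:=\|x-\bar x\|\le r_0/2$. If $t=0$, then \eqref{uniform} follows from \eqref{crude}. Otherwise choose $i$ with $r_i/4<t\le r_i/2$. By \eqref{linear},
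\[
\varphi_{\bar v}(x,u)\ge-\frac{\|u\|^2}{2\tau\rho_*}-32c_1\tau t^2\qquad(0<\tau\le1/2).
\]
Take $\tau=\|u\|/(2(t+\|u\|))$, or let $\tau\to0$ if $u=0$. This gives \eqref{uniform} with $c=1/\rho_*+16c_1$.
\end{proof}

Although no constraint qualification is assumed, the theorem forces all nearby minimizers to have multipliers, and these vary in a Lipschitz manner.

\begin{corollary}
Under {\rm(A1)} and {\rm(A2)}, $x^*$ is a local minimizer of \eqref{NSDP}. Moreover, let $\bar v\in\Omega\cap B(v^*,r)$, and let $x'$ be feasible with $f(x')=f^*$ and $\|x'-\bar x\|<r$. Then $\M(x')\ne\emptyset$ and $\dist(\bar\lambda,\M(x'))\le c\|x'-\bar x\|$.
\end{corollary}

\begin{proof}
The first assertion is \eqref{uniform} with $u=0$. For $s>c\|x'-\bar x\|$, inequality \eqref{uniform} shows that $(x',0)$ locally minimizes $\varphi_{\bar v}(x,u)+s\|u\|$ over $\F$. The constraint has a surjective derivative, so the first-order conditions give $\lambda'\in\M(x')$ with $\|\lambda'-\bar\lambda\|\le s$.
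\end{proof}

Lemma~\ref{lem:decay} also shows that (A2) is often automatic.

\begin{proposition}\label{pro:SONC}
Suppose that there is $a>0$ such that $f(x)+a\|u\|\ge f^*$ for all $(x,u)\in\F$ with $x$ near $x^*$. If the error bound holds at every point of $\{x^*\}\times\M(x^*)$, then so does the SONC.
\end{proposition}

\begin{proof}
Take any $\lambda^*\in\M(x^*)$, and put $s:=a+\|\lambda^*\|$ and $\bar s:=4s$. A local bound of the form \eqref{EB} holds trivially near points where $\sigma>0$. By compactness, \eqref{EB} therefore holds on $\mathcal U$ for this $\bar s$, some $\kappa$ and some small $\bar r$. Since $\varphi_{v^*}(x,u)\ge-s\|u\|$, we have $D_{v^*}(\rho,\bar r)\le s^2\rho/2$. Hence Lemma~\ref{lem:decay} applies with $r=\bar r$ and a fixed small $\rho$.

Let $h\in\mathcal C$ be a unit vector. Test \eqref{decay}, for $\eta=t$ and $\tau=t^{2-\gamma/2}$, with the point $(x^*+th,u_t)$ of Lemma~\ref{lem:schur}(a). Both $\|u_t\|^2/(\tau\rho)$ and the right-hand side are $o(t^2)$. Thus $q(h)\ge0$.
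\end{proof}

We now turn to the subproblem. Let $v=(x,\lambda)$ and $\bar v\in\Omega$ be near $v^*$, with $\sigma=\sigma(v)>0$. For $(\xi,\mu)\in\mathcal S(v)$ with $\|\xi\|\le1$, put
\[
R(\xi):=G(x+\xi)-G(x)-G'(x)\xi,\qquad u(\xi,\mu):=\sigma(\mu-\lambda)-R(\xi),
\]
so that $(x+\xi,u(\xi,\mu))\in\F$. Define
\begin{align*}
\Psi_{\bar v}(\xi,\mu)&:=\varphi_{\bar v}(x+\xi,u(\xi,\mu))+\tfrac\sigma2\|\mu-\bar\lambda\|^2,\\
\psi_{\bar v}(\xi)&:=L(v)+\langle\nabla_xL(v),\xi\rangle+\tfrac12\langle\nabla^2_{xx}L(v)\xi,\xi\rangle-L(x+\xi,\lambda)+\langle\bar\lambda-\lambda,R(\xi)\rangle .
\end{align*}
Direct expansion and Taylor's theorem give
\begin{equation}\label{split}
F_v=\Psi_{\bar v}+\psi_{\bar v}+\text{const},\qquad\psi_{\bar v}(0)=0,\qquad\|\nabla\psi_{\bar v}(\xi)\|\le C\|\xi\|\big(\|\xi\|+\|\bar\lambda-\lambda\|\big),
\end{equation}
where the additive constant does not depend on $(\xi,\mu)$.

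Suppose next that $(\xi,\mu)$ is a KKT point for minimizing $F_v(\xi,\mu)+\chi(\xi)$ over $\mathcal S(v)$, with $\chi$ smooth. Then $\nabla_xL(x,\mu)+\nabla^2_{xx}L(v)\xi=-\nabla\chi(\xi)$, and the pair $(x+\xi,\mu)$, $u(\xi,\mu)$ satisfies the complementarity condition of Lemma~\ref{lem:value}. The corresponding number $\delta$ satisfies
\begin{equation}\label{residual}
\sigma(x+\xi,\mu)\le\delta\le\|\nabla\chi(\xi)\|+C\big(\|\xi\|^2+(\sigma+\|\xi\|)\|\mu-\lambda\|\big).
\end{equation}
Neither \eqref{split} nor \eqref{residual} uses (A1) or (A2).

\begin{lemma}\label{lem:model}
Suppose that {\rm(A1)} and {\rm(A2)} hold. Let $v$ and $\bar v\in\Omega$ be sufficiently close to $v^*$, and let $(\xi,\mu)\in\mathcal S(v)$ with $\xi$ sufficiently small. With $z:=\|x+\xi-\bar x\|$ and $w:=\sigma\|\bar\lambda-\lambda\|+\|\xi\|^2$, we have
\begin{equation}\label{LB}
\Psi_{\bar v}(\xi,\mu)\ge\tfrac\sigma4\|\mu-\bar\lambda\|^2-C(\sigma z^2+wz+w^2).
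\end{equation}
If $\hat v=(\hat x,\hat\lambda)$ is a projection of $v$ onto $\Omega$ and $\hat F:=\Psi_{\hat v}+\psi_{\hat v}$, then
\begin{equation}\label{lower}
\hat F(\xi,\mu)\ge\tfrac\sigma4\|\mu-\hat\lambda\|^2-C(\sigma+\|\xi\|)^3,
\end{equation}
and there is $(\hat\xi,\hat\mu)\in\mathcal S(v)$ with $\|\hat\xi\|\le\kappa\sigma$ and $\hat F(\hat\xi,\hat\mu)\le C\sigma^3$.
\end{lemma}

\begin{proof}
Put $a:=\|\mu-\bar\lambda\|$, so that $\|u(\xi,\mu)\|\le\sigma a+Cw$. For small $\sigma$, Theorem~\ref{th:uniform} and Young's inequality give
\[
\varphi_{\bar v}(x+\xi,u(\xi,\mu))\ge-c(\sigma a+Cw)(z+\sigma a+Cw)\ge-\tfrac\sigma4a^2-C(\sigma z^2+wz+w^2).
\]
This is \eqref{LB}. Inequality \eqref{lower} follows from \eqref{LB}, \eqref{split} and $\|v-\hat v\|\le\kappa\sigma$. Finally, take $\hat\xi:=\hat x-x$ and $\hat\mu:=\lambda+R(\hat\xi)/\sigma$. Then $u(\hat\xi,\hat\mu)=0$, $\varphi_{\hat v}(\hat x,0)=0$ and $\|\hat\mu-\hat\lambda\|\le C\sigma$.
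\end{proof}

The passage from one step to the whole sequence is standard \cite{Fi}.

\begin{lemma}\label{lem:conv}
Suppose that there are $r,c>0$ such that every iteration started at $v\in B(v^*,r)$ produces a point $v_+$ with
\begin{equation}\label{onestep}
\|v_+-v\|\le c\sigma(v),\qquad\sigma(v_+)\le c\sigma(v)^2 .
\end{equation}
Then there is $c'>0$ such that, for all $v_0$ near $v^*$, the iterates converge to a KKT point $v_\infty$ and satisfy $\|v_k-v_\infty\|\le2c\sigma_k$ and $\|v_{k+1}-v_\infty\|\le c'\|v_k-v_\infty\|^2$.
\end{lemma}

\begin{proof}
Let $c\sigma_0\le1/2$ and $\|v_0-v^*\|+2c\sigma_0\le r$. By induction, $v_k\in B(v^*,r)$ and $\sigma_{k+1}\le\sigma_k/2$. Summing the steps gives convergence and the first estimate. The second follows from $\|v_{k+1}-v_\infty\|\le2c^2\sigma_k^2$ and the Lipschitz continuity of $\sigma$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
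For a KKT point $v^*$ of \eqref{NSDP}, the following statements are equivalent.
\begin{description}
\item[{\rm(a)}] The error bound and the SONC hold at $v^*$.
\item[{\rm(b)}] For every sufficiently large $\theta$, there exist $r,c>0$ with the following property. Every sequence generated by Algorithm~\ref{alg1} from $v_0\in B(v^*,r)$ converges to a point $v_\infty\in\Omega$, the ball constraint in Step~2 is never active, and for all $k$,
\[
\|v_{k+1}-v_k\|\le c\sigma(v_k),\qquad\|v_{k+1}-v_\infty\|\le c\|v_k-v_\infty\|^2 .
\]
\item[{\rm(c)}] The property in {\rm(b)} holds for some $\theta,r,c>0$.
\end{description}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Fix $\theta\ge\kappa$, let $v$ be sufficiently close to $v^*$, and let $(\xi,\mu)$ be an optimum in Step~2. Compare it with the point $(\hat\xi,\hat\mu)$ of Lemma~\ref{lem:model}. Using \eqref{lower} and $\|\xi\|\le\theta\sigma$, and dividing by $\sigma$, we get
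\[
\tfrac12\theta^2\|\xi\|^2+\tfrac14\|\mu-\hat\lambda\|^2\le\tfrac12\theta^2\kappa^2\sigma^2+C\sigma^2+C\theta\|\xi\|^2,
\]
where $C$ does not depend on $\theta$. For large $\theta$, this implies
\[
\|\xi\|\le2\kappa\sigma<\theta\sigma,\qquad\|\mu-\hat\lambda\|\le2\kappa\theta\sigma .
\]
Hence the ball constraint is inactive. Estimate \eqref{residual} with $\chi(\xi)=\frac12\theta^2\sigma\|\xi\|^2$ now gives \eqref{onestep}, and Lemma~\ref{lem:conv} applies. The limit is a KKT point close to $v^*$, so it lies in $\Omega$ by \eqref{EB}.

The implication (b)$\Rightarrow$(c) is trivial.

(c)$\Rightarrow$(a). Every $v$ near $v^*$ may serve as a starting point. The step bound, the inactivity of the ball and \eqref{residual} therefore give \eqref{onestep}, with a larger constant. By Lemma~\ref{lem:conv}, $\dist(v_0,\Omega)\le\|v_0-v_\infty\|=O(\sigma(v_0))$, which is the error bound.

Suppose that $q(h)<0$ for some $h\in\mathcal C$, and start at $v=(x^*+th,\lambda^*)$ with $t>0$ small. The second term of $q$ is nonnegative, so $\nabla^2_{xx}L(v^*)h\ne0$. Thus $\sigma=\sigma(v)$ lies between two positive multiples of $t$. By \eqref{split}, we may take
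\[
\Psi_{v^*}(\xi,\mu)+\psi_{v^*}(\xi)+\tfrac12\theta^2\sigma\|\xi\|^2
\]
as the objective in Step~2. With $u_t$ from Lemma~\ref{lem:schur}(a), the point $(0,\lambda^*+u_t/\sigma)$ is feasible and has value $\frac12t^2q(h)+o(t^2)$. At an optimum, on the other hand, $\xi$ and $\mu-\lambda^*$ are $O(t)$. Hence $\delta=O(t^2)$ by \eqref{residual}, and in particular $u(\xi,\mu)=O(t^2)$. By \eqref{value} and \eqref{split}, the optimal value is $O(t^3)$ in absolute value. This is a contradiction for small $t$.
\end{proof}

\begin{corollary}\label{cor:RCQ}
Let $x^*$ be a local minimizer of \eqref{NSDP} that satisfies the RCQ, that is, $0\in\operatorname{int}\big(G(x^*)+G'(x^*)\R^n-\K\big)$. Then statement {\rm(b)} of Theorem~\ref{th:main} holds at every point of $\{x^*\}\times\M(x^*)$ if and only if the error bound holds at every such point.
\end{corollary}

\begin{proof}
Under the RCQ, the distance from $x$ to the feasible set is at most a multiple of $\dist(G(x),\K)$ for $x$ near $x^*$ \cite[Theorem~2.87]{BS}. Since $f$ is locally Lipschitz and $x^*$ is a local minimizer, the penalty inequality in Proposition~\ref{pro:SONC} holds. Now apply that proposition and Theorem~\ref{th:main}.
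\end{proof}

Finally, we show that no nonconvex subproblem has to be solved.

\begin{theorem}\label{th:convex}
Suppose that {\rm(A1)} and {\rm(A2)} hold. For every sufficiently large $\beta$, there exist $r,c>0$ such that Algorithm~\ref{alg2} is well defined for all $v_0\in B(v^*,r)$. Its iterates converge to a point $v_\infty\in\Omega$ with $\|v_{k+1}-v_\infty\|\le c\|v_k-v_\infty\|^2$, and iteration $k$ solves at most $c\log(1/\sigma_k)$ strongly convex subproblems.
\end{theorem}

\begin{proof}
Consider Step~2$'$ at a point $v$ near $v^*$, with $F_v$ replaced by $\hat F$. We shall fix an integer $J$, then a number $N\ge1$, then $\beta$, and finally the neighborhood of $v^*$. The constants $C,C_1,C_2$ do not depend on $J$, $N$ or $\beta$, while $C_N$ may depend on $N$. Put $\Delta_i:=\|\xi_i-\xi_{i-1}\|$ and $F_i:=\hat F(\xi_i,\mu_i)$. Comparison with $(\hat\xi,\hat\mu)$ and with the preceding inner iterate gives
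\begin{equation}\label{descent}
F_1\le C\sigma^2,\qquad F_{i+1}+\tfrac12\Delta_{i+1}^2\le F_i .
\end{equation}

\emph{Size of one inner step.} The $i$-th objective is at most $C\sigma^2$ at the comparison point just used, whose $\xi$-component is within $\kappa\sigma$ of $\xi_{i-1}$. By convexity, the same bound holds on the segment from that point to $(\xi_i,\mu_i)$. By \eqref{lower}, $\hat F\ge-\sigma^2$ at feasible points with $\|\xi\|\le N\sigma$. For a large constant $C_1>\kappa$, the segment therefore cannot meet the sphere $\|\xi-\xi_{i-1}\|=C_1\sigma$ within that region. Thus
\begin{equation}\label{inner}
\|\xi_{i-1}\|\le(N-C_1)\sigma\quad\Longrightarrow\quad\Delta_i\le C_1\sigma .
\end{equation}

\emph{Residual of an inner iterate.} Let $\|\xi_i\|\le N\sigma$, and put $a_i:=\|\mu_i-\hat\lambda\|$. By \eqref{lower} and \eqref{descent}, $a_i\le C\sqrt\sigma$, so $(x+\xi_i,\mu_i)$ is close to $v^*$. The corresponding number $\delta_i$ in \eqref{residual} satisfies $\delta_i\le C\Delta_i+C_N\sigma(\sigma+a_i)$. Since $\|u(\xi_i,\mu_i)-\sigma(\mu_i-\hat\lambda)\|\le C_N\sigma^2$, estimates \eqref{value} and \eqref{split} give
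\[
F_i\le c_0\delta_i^2-\tfrac\sigma2a_i^2+C_N\sigma^2a_i+C_N\sigma^3\le c_0\delta_i^2+C_N\sigma^3 .
\]
Combining this with \eqref{lower} and absorbing the term $C_N\sigma^2a_i^2$, we obtain
\begin{equation}\label{ai}
\sigma a_i\le C\sqrt\sigma\,\Delta_i+C_N\sigma^2,\qquad\delta_i\le C\Delta_i+C_N\sigma^2 .
\end{equation}

\emph{Decrease over $J$ inner steps.} Suppose in addition that $\Delta_i>\beta\sigma^2$. For large $\beta$, we then have $\delta_i\le C\Delta_i$. Let $\bar v$ be a projection of $(x+\xi_i,\mu_i)$ onto $\Omega$, which lies within $\kappa\delta_i$ of that point. By \eqref{ai},
\[
\omega:=\sigma\|\bar\lambda-\lambda\|+\sigma^2\le\epsilon\Delta_i,\qquad\text{where }\epsilon:=C\sqrt\sigma+C_N/\beta .
\]
Let $i<l\le i+J$ and $\|\xi_l\|\le N\sigma$, and put $h:=\|\xi_l-\xi_i\|$. Note that $\sigma h\le2N\omega$. From \eqref{value}, \eqref{LB} and \eqref{split}, respectively, we get
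\begin{gather*}
\Psi_{\bar v}(\xi_i,\mu_i)\le C\Delta_i^2,\qquad
\Psi_{\bar v}(\xi_l,\mu_l)\ge-C\Delta_i^2-C_N\omega(h+\Delta_i+\omega),\\
|\psi_{\bar v}(\xi_i)-\psi_{\bar v}(\xi_l)|\le C_N\omega h .
\end{gather*}
For $\epsilon\le1$, it follows that $F_i-F_l\le C\Delta_i^2+C_N\epsilon\Delta_i(h+\Delta_i)$. Choose $\beta$ so large and $\sigma$ so small that $C_N\epsilon\le J^{-1/2}$. The sum $\Sigma:=\Delta_{i+1}^2+\dots+\Delta_l^2$ satisfies $h\le\sqrt{J\Sigma}$, so \eqref{descent} gives $\Sigma/2\le C\Delta_i^2+\Delta_i\sqrt\Sigma$. Hence
\begin{equation}\label{window}
\Delta_{i+1}^2+\dots+\Delta_l^2\le C_2\Delta_i^2 .
\end{equation}

\emph{Termination.} Set $J:=\lceil4C_2\rceil$ and $N:=(2J+2)C_1$. Then \eqref{window} implies $\Delta_{i+1}+\dots+\Delta_l\le J\Delta_i$. If $l=i+J$, it also implies that one of these steps is at most $\Delta_i/2$. Let $i_1:=1$, and let $i_{j+1}$ be the first index after $i_j$ with $\Delta_{i_{j+1}}\le\Delta_{i_j}/2$. We claim that, up to the stopping index, $i_{j+1}\le i_j+J$ and
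\[
\|\xi_l\|\le\Delta_1+J\sum_{i_j<l}\Delta_{i_j}\le(2J+1)C_1\sigma=(N-C_1)\sigma .
\]
This follows by induction on $l$: the bound for $l$ and \eqref{inner} give $\|\xi_{l+1}\|\le N\sigma$, so \eqref{window} applies to $l+1$. Consequently, Step~2$'$ stops after $O(\log(1/\sigma))$ subproblems. At the stopping index, $\Delta_i\le\beta\sigma^2$, and \eqref{ai} gives $a_i=O(\sigma)$ and $\delta_i=O(\sigma^2)$. Thus \eqref{onestep} holds, and Lemma~\ref{lem:conv} and \eqref{EB} complete the proof.
\end{proof}

\section{Concluding remarks}\label{sec:end}
We have characterized the KKT points near which the stabilized SQSDP method with a shifted Hessian converges quadratically with steps of the order of the residual. They are the points that satisfy the error bound and the SONC. The SRCQ and the SOSC of \cite{Ya} can thus be replaced by two of their consequences, and both the minimizers and the multipliers may be nonisolated.

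The results have three limitations. They are local, and the thresholds for $\theta$ and $\beta$ are not explicit. The rate in Theorem~\ref{th:convex} refers to outer iterations: accuracy $\varepsilon$ takes $O(\log\log(1/\varepsilon))$ evaluations of the data and their derivatives, but our bound on the number of convex subproblems is $O(\log(1/\varepsilon))$. This is consistent with the loss of superlinear convergence that a single convex subproblem per iteration can cause \cite{DJV}. Finally, problems whose KKT system has only a H\"olderian error bound are not covered.

\end{document}
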